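\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,float,amsmath,amssymb,amsthm,booktabs}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}\item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large \textbf{The Complexity of the Log-Likelihood and its Gradient\\ in Elliptic Inverse Problems}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of computing the marginal log-likelihood of the noise precision, and its gradient, in an elliptic Bayesian inverse problem. The coefficient is a uniformly elliptic series with independent uniform parameters and amplitudes $\sigma_k$, and a forward solver of polynomial cost is available. Let $n$ bound the number of observations, the signal-to-noise ratio and the inverse accuracy. If $\sigma_k$ decays geometrically, we give a deterministic algorithm of cost polynomial in $n$. It applies to all data, with no mixing, identifiability or convexity assumption. Under the exponential time hypothesis (ETH), no polynomial algorithm exists when $\sigma_k^{1/k}\to1$. For $\sigma_k\asymp\exp(-ck^\alpha)$ with $0<\alpha<1$ the complexity is $\exp\{\Theta((\log n)^{1/\alpha})\}$ under ETH, and for $\sigma_k\asymp k^{-s}$ with $s>1$ it is $\exp\{\Theta(n^{1/(2s)})\}$ under Gap-ETH. In both cases the exponent is of the order of the effective dimension. The lower bounds are worst-case over the basis functions and the data, and hold in one space dimension with one point observation. For geometric decay, and a solver in the canonical multilevel regime, we also obtain an unbiased estimator of the gradient with variance at most one and expected cost polynomial in $n$.
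\end{abstract}

\section{Introduction}

In a Bayesian inverse problem (BIP), a coefficient of a partial differential equation (PDE) is given a prior and conditioned upon noisy observations of the solution \cite{stuart}. The precision $\theta$ of the noise is often unknown as well. A standard remedy is to integrate out the coefficient and maximize the marginal likelihood $Z_\theta$, for which one needs $\log Z_\theta$ or its gradient. Jasra, Law and Lu \cite{jll} construct an unbiased, finite variance estimator of this gradient from the multilevel sequential Monte Carlo sampler of \cite{beskos}. Finite expected cost is obtained in \cite{heng}, when the discretization converges fast enough. The test case in these articles is
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla p)=f,\qquad a=\bar a+\sum_{k}\sigma_ku_k\phi_k,\qquad u_k\sim U[-1,1]\ \text{i.i.d.},
\end{equation}
and in \cite{jll} the amplitudes are $\sigma_k\propto4^{-k}$.

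Such results describe the cost as the error tends to zero, with $\theta$ and the data held fixed. Their constants come from mixing assumptions, and no bound is given on how they grow with $\theta$ or with the number of observations. This growth matters, since $\theta$ is the variable being optimized and the posterior concentrates, possibly on many modes, as it increases. We ask how the cost must grow for the best possible algorithm.

Let $n$ bound the number of observations, the signal-to-noise ratio and the inverse accuracy (see Section \ref{sec:cost}). The \emph{effective dimension} $\mathsf d(n)=\#\{k:n\sigma_k^2\ge1\}$ counts the terms of \eqref{eq:pde} which can rise above the noise. Given a forward solver of polynomial cost, we prove the following bounds.

\begin{center}
\begin{tabular}{llll}
\toprule
Order of $\sigma_k$ & Order of $\mathsf d(n)$ & Cost achieved & Cost that is impossible\\
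\midrule
$e^{-c_0k}$ & $\log n$ & $n^C$ & \\
$e^{-c_0k^\alpha}$, $0<\alpha<1$ & $(\log n)^{1/\alpha}$ & $e^{C\mathsf d(n)}$ & $e^{c\,\mathsf d(n)}$, under ETH\\
$k^{-s}$, $s>1$ & $n^{1/(2s)}$ & $e^{C\mathsf d(n)}$ & $e^{c\,\mathsf d(n)}$, under Gap-ETH\\
\bottomrule
\end{tabular}
\end{center}

\noindent Here ETH is the exponential time hypothesis and Gap-ETH is its gap version, both for randomized algorithms. The upper bounds use neither, and hold for all data and all $\phi_k$ with $\|\phi_k\|_\infty\le1$. The lower bounds are worst-case over that class. There are three further conclusions.
\begin{enumerate}
\item Geometric decay is the threshold of tractability. If $\lim_k\sigma_k^{1/k}$ exists then, under ETH, there is a polynomial algorithm if and only if the limit is less than one. The prior of \cite{jll} therefore has the slowest type of decay for which a general guarantee is possible.
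\item For geometric decay, the marginal likelihood can be maximized globally, up to an error $3/n$ and over the range of $\theta$ allowed by $n$, at polynomial cost.
\item For geometric decay and a solver in the canonical multilevel regime, there is an unbiased gradient estimator whose variance and expected cost are both polynomially bounded.
\end{enumerate}

We now discuss earlier work. Complexity bounds for \eqref{eq:pde} at a fixed noise level are in \cite{hoang,schwab}. The small noise limit is treated in \cite{scaling,laplace}, under non-degeneracy conditions at the minimizer of the misfit. The cost of one method, importance sampling, is related to an effective dimension in \cite{agapiou}. The closest polynomial-time results are those of Nickl and Wang \cite{nickl} and, for the Darcy problem with no warm start, Wang \cite{wang}. They allow priors with algebraic decay, but need a smooth true coefficient, observation points spread over the domain and a stability estimate, and they hold with high probability over the data. Our lower bounds show that some such structure is needed. On the negative side, \cite{bandeira} exhibits forward maps for which local Markov chains are slow, and \cite{gupta} proves cryptographic hardness of posterior sampling for specially constructed priors. We know of no earlier complexity-theoretic lower bound for the likelihood of \eqref{eq:pde}, nor of a polynomial algorithm for it which allows infinitely many parameters and arbitrary data.

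Several ingredients are borrowed. The polynomial approximation is of the type in \cite{cds,schwab}. Our recursion for moments is a weighted version, with boundary terms, of Griffiths--Dwork reduction. Bostan, Lairez and Salvy \cite{bls} showed that this reduction, combined with a deformation which goes back to Dwork, has singly exponential cost; related uses of integration by parts are in \cite{jf,hgm}. For algebraic decay we enumerate over the large eigendirections of a Hessian, an idea from the study of approximately low-rank Ising models \cite{jkr,klr}. Lower bounds for partition functions under exponential time hypotheses also appear in those articles.

Section \ref{sec:problem} sets out the problem and the cost model. Section \ref{sec:method} describes the algorithms. Section \ref{sec:theory} contains the upper bounds, the unbiased estimator and the lower bounds. Three supporting propositions are proved in Appendix \ref{app}.

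\section{Problem Setting}\label{sec:problem}

\subsection{Generic Problem}

Let $D\subset\mathbb R^d$ be a bounded domain, let $\X=[-1,1]^{\mathbb N}$, and let $du$ be the product of the uniform probability measures. Put $h(u)=\sum_{k\ge1}\sigma_ku_k\phi_k$. Given $M\in\mathbb N$ and a misfit $\Phi:\X\to\mathbb R$, define
$$
Z_\theta=\theta^{M/2}\int_\X e^{-\theta\Phi(u)}du,\qquad \eta_\theta(du)\propto e^{-\theta\Phi(u)}du,\qquad\text{so that}\qquad
\nabla_\theta\log Z_\theta=\frac M{2\theta}-\eta_\theta(\Phi).
$$

\begin{hypA}
$\sigma_1\ge\sigma_2\ge\dots>0$, $\kappa:=\sum_k\sigma_k<1$, and $\|\phi_k\|_{L^\infty(D)}\le1$ for all $k$.
\end{hypA}

\begin{hypA}
For a known $B\in\mathbb N$, the function $\Psi:=\Phi/B$ has the form $\Psi(u)=\sum_{j\ge0}\Lambda_j(h(u),\dots,h(u))$, where $\Lambda_j$ is a real symmetric $j$-linear form on $L^\infty(D)$ of norm at most $j+1$.
\end{hypA}

Finite expansions are included, by taking $\phi_k=0$ for large $k$. Differentiating the series gives, on $\X$,
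\begin{equation}\label{eq:basic}
|\partial^\nu\Psi|\le\frac{(|\nu|+1)!}{(1-\kappa)^{|\nu|+2}},\qquad
|\Psi(u)-\Psi(u')|\le\frac2{(1-\kappa)^3}\sum_k\sigma_k|u_k-u_k'|,
\end{equation}
for every multi-index $\nu$, including $\nu=0$, where $|\nu|=\sum_k\nu_k$.

\subsection{Example of Problem}\label{sec:example}

Give $H_0^1(D)$ the norm $\|\nabla\cdot\|_{L^2}$, and write $\|\cdot\|_{-1}$ for the dual norm. Let $\bar a\in L^\infty(D)$ with $\bar a\ge1$, and let $\|f\|_{-1}\le1$. Denote by $p(u)\in H^1_0(D)$ the weak solution of \eqref{eq:pde} with $a=\bar a+h(u)$. For bounded linear functionals $g_1,\dots,g_M$ and data $y\in\mathbb R^M$, set
$$
\mathcal G(u)=\big(g_i(p(u))\big)_{i=1}^M,\qquad\Phi(u)=\tfrac12|\mathcal G(u)-y|^2 .
$$
Up to rescaling, this contains the model of \cite[Section 2.2]{jll}. The particular prior used there has $\kappa=8/9$.

\begin{lem}
Under (A1), this model satisfies (A2) for any integer $B\ge\max\{1,\,|y|^2+\sum_i\|g_i\|_{-1}^2\}$.
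\end{lem}

\begin{proof}
Define $\mathcal L_h$ on $H_0^1(D)$ by $\int\bar a\nabla(\mathcal L_hv)\cdot\nabla w=-\int h\nabla v\cdot\nabla w$ for all $w$. As $\bar a\ge1$, we have $\|\mathcal L_h\|\le\|h\|_\infty$ and $\|\nabla p(0)\|_{L^2}\le1$. Also $p(u)=\sum_{j\ge0}\mathcal L_{h(u)}^jp(0)$. Hence $\mathcal G(u)-y$ is a sum over $j\ge 0$ of $\mathbb R^M$-valued $j$-linear forms in $h(u)$, each of norm at most $|y|+(\sum_i\|g_i\|^2_{-1})^{1/2}\le\sqrt{2B}$. Expand the square, divide by $2B$ and symmetrize.
\end{proof}

\subsection{Cost}\label{sec:cost}

We fix the sequence $(\sigma_k)$ and a number $\zeta>0$. A \emph{solver} takes a finitely supported rational $u\in\X$ and a tolerance $\delta\in(0,1)$, and returns a rational within $\delta$ of $\Psi(u)$. The \emph{cost} of an algorithm is its number of bit operations, plus $\delta^{-\zeta}$ for each call to the solver. An extra factor per call, polynomial in $M$ and in the length of $u$, would change none of our statements. If a finite element method of mesh width $2^{-l}$ has squared error $\mathcal O(2^{-\beta l})$ and cost $\mathcal O(2^{\gamma l})$, then $\zeta=2\gamma/\beta$. Thus $\zeta<2$ is the canonical multilevel regime $\beta>\gamma$.

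An \emph{instance of size} $n\ge2$ consists of a model satisfying (A1-2) and a rational $\theta$, such that
$$
M\le n,\qquad B\le n,\qquad 1/n\le\theta\le n/B .
$$
The product $B\theta$ is the signal-to-noise ratio. An algorithm receives $(n,M,B,\theta)$ and the solver. It \emph{solves} the instance if it returns $\log Z_\theta$ and $\nabla_\theta\log Z_\theta$ with absolute errors at most $1/n$; if it is randomized, it must do so with probability at least $2/3$. We suppress factors polynomial in the length of $\theta$. The decay exponents $\alpha$ and $s$ are fixed rationals. The constants $c,C>0$ may change between appearances, and depend only on $(\sigma_k)$ and $\zeta$ and, in the lower bounds, on the constants of the hardness hypotheses.

\section{Methodology}\label{sec:method}

\subsection{High Level Approach}\label{sec:high}

Let $F(t)=\log\int_\X e^{-t\Psi}du$. Then $\log Z_\theta=\frac M2\log\theta+F(B\theta)$ and $\nabla_\theta\log Z_\theta=\frac M{2\theta}+BF'(B\theta)$. Since $F''$ is a variance of $\Psi$, \eqref{eq:basic} gives $0\le F''\le C$. If $F$ is known to within $\varepsilon$, a difference quotient with step of order $\sqrt\varepsilon$ gives $F'$ to within $C\sqrt\varepsilon$. It is therefore enough to
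\begin{equation}\label{eq:task}
\text{compute $F(t)$, for a given rational $t\in[0,2n]$, to within }\varepsilon:=cn^{-4}\le1/100 .
\end{equation}

Both algorithms replace $\Psi$ by a polynomial; the difficulty is to integrate its exponential. For geometric decay, order $\log n$ coordinates matter. However, a grid which resolves each of them to the noise level has $\prod_k\max(1,\sqrt n\sigma_k)=e^{\Theta(\log^2n)}$ cells, which is too many. We avoid locating the posterior at all, and compute the prior moments of the polynomial exactly. For algebraic decay we can afford that grid, but a large number of weak coordinates remain in each cell. We show that they are responsible for only $\mathcal O(\mathsf d(n))$ strongly non-convex directions.

\subsection{Exponential Decay}

Suppose that $\sigma_k\le C_0\exp(-c_0k^\alpha)$ with $0<\alpha\le1$. For $L\in\mathbb N$, put
$$
w_k=\lfloor k^\alpha\rfloor,\qquad K=\max\{k:w_k\le L\},\qquad\Delta_k=\lceil2L/w_k\rceil,\qquad
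\mathcal I=\Big\{\nu\in\mathbb N_0^K:\sum_kw_k\nu_k\le L\Big\}.
$$
Let $T_\nu(u)=\prod_kT_{\nu_k}(u_k)$ be the Chebyshev polynomials, and let $|\nu|_0$ be the number of non-zero entries of $\nu$. Let $\Gamma\subset[-1,1]^K$ be the product grid whose $k$th factor consists of the zeros of $T_{\Delta_k}$. We regard $\Gamma$ as a subset of $\X$ by appending zeros. The method is Algorithm \ref{alg:one}. The pure powers added in step 2 are negligible in size. Their purpose is to make the integration by parts identities between the moments of $Q$ into a small closed system.

\begin{algorithm}[H]
\begin{enumerate}
\item Take $L=\lceil C\log n\rceil$. For $u\in\Gamma$, obtain $\hat\Psi(u)$ within $2^{-L}$ of $\Psi(u)$, by calling the solver at a nearby rational point.
\item For $\nu\in\mathcal I$, let $\hat\psi_\nu\in2^{-L}\mathbb Z$ be within $2^{-L}$ of $2^{|\nu|_0}|\Gamma|^{-1}\sum_{u\in\Gamma}\hat\Psi(u)T_\nu(u)$. Set
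$$
P=\sum_{\nu\in\mathcal I}\hat\psi_\nu T_\nu,\qquad Q=P+2^{-L}\sum_{k=1}^Ku_k^{\Delta_k}.
$$
\item Take $J=\lceil Cn\rceil$. Compute $\int Q^jdu$ for $j\le J$ exactly, by the recursion \eqref{eq:rule1}--\eqref{eq:rule2}.
\item Return $\log\int E\,du$, where $E=\sum_{j=0}^J(-tQ)^j/j!$.
\end{enumerate}
\caption{Computing $F(t)$ under exponential decay.}\label{alg:one}
\end{algorithm}

\subsection{Algebraic Decay}

Suppose that $\sigma_k\le C_0k^{-s}$ with $s>1$. In this case put
$$
K=\lceil n^{1/(2s)}\rceil,\qquad\tau_k=\frac1{\lceil(K/k)^s\rceil}\quad(k\le K),\qquad\tau_k=\lceil(k/K)^{s/2}\rceil\quad(k>K).
$$
Let $N\ge K$. Cut $[-1,1]^N$ into cells by dividing the $k$th side into $1/\tau_k$ equal parts for each $k\le K$. The cell with centre $v$ is $\{v+\tau x:x\in\Omega\}$, where $\tau=\mathrm{diag}(\tau_1,\dots,\tau_N)$ and $\Omega$ is the box $\{|x_k|\le\min(1,1/\tau_k),\ k\le N\}$. The number of cells is at most $2^K(K^K/K!)^s\le e^{CK}$. Since $n\le K^{2s}$ and $\sum_{k>K}(K/k)^s\le K/(s-1)$,
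\begin{equation}\label{eq:scales}
n\sum_k\sigma_k^2\tau_k^2\le CK,\qquad\sup_{x\in\Omega}|x|^2\le CK .
\end{equation}
The method is Algorithm \ref{alg:two}, in which $dx$ is the uniform probability measure on $\Omega$.

\begin{algorithm}[H]
\begin{enumerate}
\item Compute the polynomial $P$ and the $r\times N$ matrix $U$ of Proposition \ref{prop:hess}. Let $\mathcal Z=\{z\in\mathbb Z^r:\|z\|_1\le CK\}$.
\item For each cell centre $v$ and each $z\in\mathcal Z$, define
$$
V_{v,z}(x)=tP(v+\tau x)+|x|^2+\tfrac12|Ux-z|^2,\qquad W(x)=\sum_{z'\in\mathcal Z}e^{-|x|^2-|Ux-z'|^2/2},
$$
and estimate $\int_\Omega e^{-V_{v,z}}W^{-1}dx$ by log-concave integration and sampling.
\item Sum over $z$, average over $v$ and return the logarithm.
\end{enumerate}
\caption{Computing $F(t)$ under algebraic decay.}\label{alg:two}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Upper Bounds}

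The next three propositions are proved in Appendix \ref{app}.

\begin{prop}\label{prop:surr}
Assume (A1-2) and $\sigma_k\le C_0\exp(-c_0k^\alpha)$ with $0<\alpha\le1$. In Algorithm \ref{alg:one}, for any $L\in\mathbb N$,
$$
\sup_\X|\Psi-Q|\le Ce^{-cL},\qquad L\le K\le(L+1)^{1/\alpha},\qquad\prod_{k\le K}\Delta_k\le(12e)^K .
$$
Moreover, every monomial $u^\nu$ of $P$ has $\sum_k\nu_k/\Delta_k\le1/2$.
\end{prop}

\begin{prop}\label{prop:mom}
Let $\Delta_1,\dots,\Delta_K\ge2$ be integers. Let $Q=P+\epsilon\sum_ku_k^{\Delta_k}$, where $\epsilon\ne0$ and every monomial $u^\nu$ of $P$ has $\sum_k\nu_k/\Delta_k\le1/2$. Let $\Omega\subseteq[-1,1]^K$ be a box. Suppose that $\epsilon$, the coefficients of $P$ and the corners of $\Omega$ are rationals which, over a common denominator, have at most $\ell$ bits. Then the Lebesgue integrals $\int_\Omega Q^j$, $0\le j\le J$, can be computed exactly in time polynomial in $J$, $\ell$ and $\prod_k\Delta_k$.
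\end{prop}

\begin{prop}\label{prop:hess}
Assume (A1-2) and $\sigma_k\le C_0k^{-s}$ with $s>1$, and let $t\in[0,2n]$ be rational. At cost $\exp(C\log^3n)$ one can compute a rational polynomial $P$ in $N$ variables, $K\le N\le n^C$, and a rational $r\times N$ matrix $U$, with the following properties.
\begin{enumerate}
\item[(i)] $t\sup_\X|\Psi-P|\le\varepsilon/2$. The degree of $P$ is at most $C\log n$, and the sum of the absolute values of its coefficients is at most $C$.
\item[(ii)] $r\le CK$, and $\|Ux\|_1\le C\sqrt K|x|$ for all $x\in\mathbb R^N$.
\item[(iii)] $t\,\tau\nabla^2P(u)\tau+2I+U^\top U$ is positive semi-definite for every $u\in[-1,1]^N$.
\end{enumerate}
\end{prop}

We also use the following theorem \cite{ak,lv}. Let $V$ be a convex, $\Lambda$-Lipschitz function on $[-1,1]^N$, and let $\delta\in(0,1)$. With a number of operations and evaluations of $V$ that is polynomial in $(N,\Lambda,1/\delta)$, one can sample within total variation distance $\delta$ of the density proportional to $e^{-V}$. At the same cost, one can compute $\int e^{-V}$ to relative error $\delta$ with probability at least $1-\delta$.

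\begin{theorem}\label{thm:upper}
Assume (A1-2).
\begin{enumerate}
\item[(i)] If $\sigma_k\le C_0\exp(-c_0k^\alpha)$ with $0<\alpha\le1$, a deterministic algorithm solves every instance of size $n$ at cost $\exp\{C(\log n)^{1/\alpha}\}$. For $\alpha=1$ the cost is $n^C$.
\item[(ii)] If $\sigma_k\le C_0k^{-s}$ with $s>1$, a randomized algorithm solves every instance of size $n$ at cost $\exp\{Cn^{1/(2s)}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we carry out \eqref{eq:task}.

(i) By Proposition \ref{prop:surr}, a large enough constant in $L$ gives $t\sup|\Psi-Q|\le\varepsilon/4$. In particular $|tQ|\le C_1n$ for some constant $C_1$. If $J\ge2eC_1n$, then $|tQ|^j/j!\le2^{-j}$ for $j>J$, so $|Ee^{tQ}-1|\le2^{-J}e^{C_1n}$. A large enough constant in $J$ therefore gives $E>0$ and
\begin{equation}\label{eq:pointwise}
|\log E(u)+t\Psi(u)|\le\varepsilon/2\qquad\text{for all }u\in\X .
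\end{equation}
Hence $\log\int E\,du$ is within $\varepsilon/2$ of $F(t)$. For the cost, note that $|\mathcal I|\le|\Gamma|=\prod_k\Delta_k\le e^{CK}$, and that each call to the solver costs $e^{CL}\le e^{CK}$. The monomial coefficients of $Q$ lie in $2^{-L}\mathbb Z$ and have $\mathcal O(K)$ bits. By Proposition \ref{prop:mom}, the total cost is $n^Ce^{CK}$, and $K\le C(\log n)^{1/\alpha}$.

(ii) By the definition of $W$,
$$
\int_\Omega e^{-tP(v+\tau x)}dx=\sum_{z\in\mathcal Z}\int_\Omega e^{-V_{v,z}(x)}W(x)^{-1}dx ,
$$
and the average of the left side over $v$ is $\int e^{-tP}du$. By Proposition \ref{prop:hess}(i), it suffices to estimate each term on the right to relative error $\varepsilon/8$.

Let $x\in\Omega$. By \eqref{eq:scales} and Proposition \ref{prop:hess}(ii), $\|Ux\|_1\le CK$. If the constant in $\mathcal Z$ is large enough, the lattice point $z$ nearest to $Ux$ therefore belongs to $\mathcal Z$, and it satisfies $|Ux-z|^2\le r/4$. Also $|\mathcal Z|\le2^r\binom{\lceil CK\rceil+r}r\le e^{C'K}$. It follows that
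$$
e^{-CK}\le W\le e^{CK}\qquad\text{on }\Omega .
$$
By Proposition \ref{prop:hess}(iii), each $V_{v,z}$ is convex on $\Omega$. After $\Omega$ is rescaled to a cube, its Lipschitz constant is at most $n^C$. The term to be estimated is $\int e^{-V_{v,z}}dx$ times the mean of $1/W$ under the density proportional to $e^{-V_{v,z}}$. Apply the quoted theorem with $\delta=e^{-C_2K}$, and average $1/W$ over $\lceil e^{C_2K}\rceil$ independent samples. There are at most $e^{CK}$ pairs $(v,z)$. By Hoeffding's inequality and a union bound, if $C_2$ is large enough then all the estimates have the required accuracy with probability at least $9/10$. This is enough for the two values of $F$ used in Section \ref{sec:high}. Since $\log^3n\le CK$, the total cost is $e^{CK}$.
\end{proof}

\begin{cor}
Assume (A1-2) and $\sigma_k\le C_0e^{-c_0k}$. If $M,B\le n$, one can find, deterministically and at cost $n^C$, a point $\hat\theta\in[1/n,n/B]$ whose log-likelihood is within $3/n$ of the maximum over that interval.
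\end{cor}

\begin{proof}
On this interval $|\nabla_\theta\log Z_\theta|\le Cn^2$. Apply Theorem \ref{thm:upper}(i) on a grid of spacing $cn^{-3}$ and select the largest value.
\end{proof}

\subsection{Unbiased Estimation}

We return to the estimation problem of \cite{jll}. Algorithm \ref{alg:one} supplies a proposal which is uniformly close to the posterior. The remaining bias is removed by the randomization of \cite{mcl,rhee} and by the geometric series for a reciprocal \cite{booth}.

\begin{theorem}\label{thm:unb}
Assume (A1-2), $\sigma_k\le C_0e^{-c_0k}$ and $\zeta<2$. There is an algorithm which, on every instance of size $n$, returns an unbiased estimator of $\nabla_\theta\log Z_\theta$ with variance at most one, at expected cost at most $n^C$.
\end{theorem}

\begin{proof}
Take $t=B\theta$ and $E$ as in \eqref{eq:pointwise}. Partition $\X$ into cells by bisecting each of the first $K$ coordinates $\lceil C\log n\rceil$ times. By \eqref{eq:basic}, we may arrange that moving these coordinates within a cell changes $t\Psi$ by at most $1/100$. Proposition \ref{prop:mom} gives the integral of $E$ over any box met in these bisections, exactly and in time $n^C$. So $\mathcal O(K\log n)$ binary choices select a cell with probability proportional to the integral of $E$ over it. Draw $u$ from the prior conditioned on that cell, generating its bits only when they are needed.

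Let $\bar E$ be the average of $E$ over the selected cell, and let $w=e^{-t\Psi(u)}/\bar E$. The density of $u$ with respect to the prior is proportional to $\bar E$, and $E$ depends only on the first $K$ coordinates. Together with \eqref{eq:pointwise}, this gives
$$
\eta_\theta(\Psi)=\E[w\Psi]/\E[w],\qquad|w-1|\le1/10 .
$$
Let $X$ be either $w$ or $w\Psi(u)$. By \eqref{eq:basic}, a rational $X_l$ with $|X_l-X|\le2^{-l}$ can be computed from $\mathcal O(l+\log n)$ bits of each of the first $\mathcal O(l+\log n)$ coordinates, at cost $n^C(l+1)^C2^{\zeta l}$. Fix a rational $\rho\in(1/4,2^{-\zeta})$ and an integer $l_0$. Independently draw $l\ge l_0$ with probability $\pi_l=(1-\rho)\rho^{l-l_0}$, and put
$$
Y=X_{l_0}+(X_{l+1}-X_l)/\pi_l .
$$
Then $\E[Y|u]=X$ and $\mathrm{Var}(Y|u)\le C4^{-l_0}$. Fix $l_0$ so large that $\E[(1-Y)^2]\le1/4$ when $X=w$. The expected cost of $Y$ is at most $n^C$.

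Let $Y_0$ be a copy of $Y$ with $X=w\Psi$, let $Y_1,Y_2,\dots$ be copies with $X=w$, and let $\mathbb P(R=j)=2^{-j-1}$ for $j\ge0$, all independent. Define
$$
\Xi=2^{R+1}Y_0\prod_{i=1}^R(1-Y_i).
$$
We have $\E[\Xi^2]\le C\sum_j2^{j+1}4^{-j}\le C$ and $\E[\Xi]=\E[w\Psi]\sum_j(1-\E[w])^j=\eta_\theta(\Psi)$. Thus $M/(2\theta)-B\Xi$ is unbiased, with variance at most $Cn^2$. Average $\lceil Cn^2\rceil$ independent copies.
\end{proof}

By further averaging, a mean square error $\delta^2\le1$ costs $n^C\delta^{-2}$ in expectation. This is the canonical Monte Carlo rate, with a constant that is polynomial in the noise precision and in the number of observations.

\subsection{Lower Bounds}

We use the randomized forms of two standard hypotheses. ETH asserts that, for some $c>0$, satisfiability of 3-CNF formulae with $m$ clauses cannot be decided in time $\mathcal O(2^{cm})$. By the sparsification lemma \cite{ipz}, this is equivalent to the usual form in terms of variables. Gap-ETH \cite{dinur,mr} asserts the same for distinguishing satisfiable formulae from those in which every assignment violates a fixed positive fraction of the clauses.

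The gadget reductions of \cite{gjs,py} turn a formula into a loopless multigraph of linear size, whose maximum cut equals a known integer plus twice the largest number of simultaneously satisfiable clauses. Write $\chi^*$ for the maximum cut of a loopless multigraph with $m$ edges. We need only the following consequences, in which $c_1,\varepsilon_1>0$ are constants.
\begin{itemize}
\item Under ETH, $\chi^*$ cannot be computed in randomized time $\mathcal O(2^{c_1m})$.
\item Under Gap-ETH, $\chi^*$ cannot be approximated to within $\varepsilon_1m$ in randomized time $\mathcal O(2^{c_1m})$.
\end{itemize}

Call an instance of Section \ref{sec:example} \emph{simple} if $D=(0,1)$, $\bar a=f=1$, $M=1$, $g_1(p)=8p(1/2)$, $y\in[1,2]$, and the $\phi_k$ are smooth with only finitely many non-zero. Here $\|f\|_{-1}=12^{-1/2}$ and $\|g_1\|_{-1}=4$, so we take $B=20$.

\begin{theorem}\label{thm:lower}
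Let $(\sigma_k)$ be as in (A1). Consider randomized algorithms which solve every simple instance of size $n$.
\begin{enumerate}
\item[(i)] Assume ETH. If $\sigma_k^{1/k}\to1$, none has cost polynomial in $n$. If $\sigma_k\ge c_0\exp(-C_0k^\alpha)$ with $0<\alpha<1$, there is $c>0$ such that none has cost $\mathcal O(\exp\{c(\log n)^{1/\alpha}\})$. Both statements remain true if the algorithm need only be correct for noise-free data $y\in\mathcal G(\X)$.
\item[(ii)] Assume Gap-ETH. If $\sigma_k\ge c_0k^{-s}$ with $s>1$, there is $c>0$ such that none has cost $\mathcal O(\exp\{cn^{1/(2s)}\})$.
\end{enumerate}
The same holds for algorithms which return only the log-likelihood, or only its gradient.
\end{theorem}

\begin{proof}
\emph{Step 1: encoding a graph.} Take a loopless multigraph with $m$ edges and no isolated vertex, where $m$ is large. Denote the endpoints of edge $j$ by $j^+$ and $j^-$. Assign the coordinates $u_1,\dots,u_{2m}$ to the $2m$ incidences between vertices and edges. Let $\bar u_i$ be the average of the $\deg(i)$ coordinates at vertex $i$, and put
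$$
q(u)=\frac14\sum_{j=1}^m(\bar u_{j^+}-\bar u_{j^-})^2 .
$$
By convexity, $\max q=\chi^*\le m$. The maximum is attained at some $u^*\in\{-1,1\}^{2m}$ which is constant at each vertex. For $\rho\in(0,1)$, let $S_\rho=\{u\in[-1,1]^{2m}:u_ku_k^*\ge1-\rho\ \text{for all }k\}$. Writing $\mathbb P$ for the prior,
\begin{equation}\label{eq:corner}
\mathbb P(S_\rho)=(\rho/2)^{2m},\qquad q\ge(1-\rho)^2\chi^*\ge\chi^*-2\rho m\quad\text{on }S_\rho .
\end{equation}

Let $\lambda\le\min\{\sigma_{2m},1/(4m)\}$ be an integer power of $2$. Define
$$
h(u)(x)=H_u\big((1-2x)^2\big),\qquad H_u(r)=\lambda\sum_{j=1}^m(\bar u_{j^+}-\bar u_{j^-})\cos(2\pi jr).
$$
If $u_k$ is at vertex $i$, its coefficient in $h$ is $\lambda/\deg(i)$ times a signed sum of $\deg(i)$ cosines. That coefficient is bounded by $\lambda\le\sigma_k$, so it equals $\sigma_k\phi_k$ for a smooth $\phi_k$ with $\|\phi_k\|_\infty\le1$. Put $\phi_k=0$ for $k>2m$.

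The coefficient $a=1+h(u)$ is symmetric about $1/2$, so $ap'=1/2-x$. Substituting $r=(1-2x)^2$ and using $\int_0^1H_u=0$,
$$
\mathcal G(u)=8\int_0^{1/2}\frac{1/2-x}{a(x)}dx=\int_0^1\frac{dr}{1+H_u(r)}=1+\int_0^1\frac{H_u(r)^2}{1+H_u(r)}dr .
$$
Now $\int_0^1H_u^2=2\lambda^2q(u)$ and $\|H_u\|_\infty\le2m\lambda\le1/2$. Therefore
\begin{equation}\label{eq:encode}
\mathcal G=1+2\lambda^2\tilde q,\qquad\text{where}\qquad|\tilde q-q|\le4m\lambda q\le4m^2\lambda .
\end{equation}
In particular $\mathcal G\in[1,2]$, and $0\le\Phi\le1/2$ for $y\in[1,2]$.

\emph{Step 2: what an algorithm provides.} Below, $\theta$ is an integer and $n=20\theta$. Put $I=\int e^{-\theta\Phi}du$. An algorithm for the log-likelihood gives $\log I$ to within $1$. So does an algorithm for the gradient. Indeed $\log I=-\int_0^\theta\eta_\vartheta(\Phi)d\vartheta$, and the integrand is non-increasing with values in $[0,1/2]$. The Riemann sum over $\vartheta=1,\dots,\theta$, formed with the computed values, thus has error at most $1/2+\theta/n<1$. Failure probabilities are made negligible by taking medians.

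For our instances, the solver can be implemented by a one-dimensional Riemann sum, in time polynomial in $m$, $1/\delta$ and the length of $u$. Hence an algorithm of cost $\mathcal C(n)$ gives $\log I$ to within $1$, with probability at least $1-1/(10m)$, in time
\begin{equation}\label{eq:sim}
(mn\,\mathcal C(n))^C .
\end{equation}

\emph{Step 3: proof of (i).} Let $\xi=m^{-3}$ and suppose also that $\lambda\le m^{-5}/4$, so that $|\tilde q-q|\le\xi$. For an integer $\chi$ with $1\le\chi\le\chi^*$, take
$$
y=1+2\lambda^2(\chi-\xi),\qquad\theta=\frac1{2\lambda^4\xi^2},\qquad\text{so that}\qquad\theta\Phi=\Big(\frac{\tilde q-\chi+\xi}\xi\Big)^2 .
$$
Since $\tilde q(0)=0$ and $\tilde q(u^*)\ge\chi-\xi$, continuity gives $y\in\mathcal G(\X)$. We show that $\log I$ reveals whether $\chi=\chi^*$.

Suppose first that $\chi\le\chi^*-1$. By \eqref{eq:corner}, $\chi\le q\le m$ on $S=S_{1/(2m)}$. For $0<b\le\chi$, let $A_b=\{ru:r>0,\ u\in S,\ q(ru)\le b\}$. As $q$ is homogeneous of degree two, $A_b$ lies in the cube, $A_b=(b/\chi)^{1/2}A_\chi$, and $A_\chi\supseteq m^{-1/2}S$. Hence
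$$
\mathbb P(A_\chi\setminus A_{\chi-\xi})=\big(1-(1-\xi/\chi)^m\big)\mathbb P(A_\chi)\ge\frac\xi m\,m^{-m}(4m)^{-2m}.
$$
On this set $\theta\Phi\le4$. It follows that
\begin{equation}\label{eq:yes}
\log I\ge-3m\log m-Cm .
\end{equation}

Suppose next that $\chi=\chi^*$. Given $u$, assign independent signs to the vertices, with means $\bar u_i$. The expected size of the resulting cut is $q(u)+\frac14\sum_i\deg(i)(1-\bar u_i^2)$, and this is at most $\chi^*$. Therefore
$$
\sum_{k\le2m}(1-|u_k|)\le\sum_i\deg(i)(1-|\bar u_i|)\le4(\chi^*-q(u)).
$$
So the event $\{q>\chi-(m+2)\xi\}$ has probability at most $(4(m+2)\xi)^{2m}$. On its complement $\theta\Phi\ge m^2$. Thus $I\le(4(m+2)m^{-3})^{2m}+e^{-m^2}$, and
\begin{equation}\label{eq:no}
\log I\le-4m\log m+Cm .
\end{equation}

For large $m$, Step 2 distinguishes \eqref{eq:yes} from \eqref{eq:no}. Try $\chi=1,2,\dots$ in turn, and stop when \eqref{eq:no} is first reported. With probability at least $9/10$ this finds $\chi^*$, using only instances with $y\in\mathcal G(\X)$. Their size is $n=10m^6\lambda^{-4}$.

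If $\sigma_k^{1/k}\to1$, then for any fixed rational $\omega>0$ the choice $\lambda=2^{-\lceil\omega m\rceil}$ is admissible for all large $m$. If $\mathcal C$ is a polynomial, \eqref{eq:sim} is then $2^{\mathcal O(\omega m)}$, which contradicts ETH for small $\omega$. If instead $\sigma_k\ge c_0\exp(-C_0k^\alpha)$, the choice $\lambda=2^{-\lceil Cm^\alpha\rceil}$ is admissible. Then $n=2^{o(m)}$ and $(\log n)^{1/\alpha}\le Cm$. For $\mathcal C(n)=\mathcal O(\exp\{c(\log n)^{1/\alpha}\})$, the time \eqref{eq:sim} is $2^{\mathcal O(cm)+o(m)}$, which contradicts ETH for small $c$.

\emph{Step 4: proof of (ii).} Take $\lambda\le\sigma_{2m}$ of order $m^{-s}$, so that $m\lambda\to0$. Let $y=2$ and $\theta=b/(2\lambda^2)$, where $b$ is a positive integer. By \eqref{eq:encode}, uniformly on $\X$,
$$
\theta/2-\theta\Phi=b\,\tilde q(1-\lambda^2\tilde q)=b\,(q+o(m)).
$$
With \eqref{eq:corner}, this gives
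$$
\chi^*-2\rho m-\frac{2m}b\log\frac2\rho-o(m)\le\frac{\log I+\theta/2}b\le\chi^*+o(m).
$$
Fix $\rho$ small and then $b$ large, depending only on $\varepsilon_1$. Step 2 then determines $\chi^*$ to within $\varepsilon_1m$ for all large $m$. Here $n=20\theta\le Cm^{2s}$. For $\mathcal C(n)=\mathcal O(\exp\{cn^{1/(2s)}\})$, the time \eqref{eq:sim} is $2^{\mathcal O(cm)+o(m)}$, which contradicts Gap-ETH for small $c$.
\end{proof}

\begin{cor}
Let $(\sigma_k)$ be as in (A1), suppose that $\lim_k\sigma_k^{1/k}$ exists, and assume ETH. The problem of Section \ref{sec:example} can be solved at cost polynomial in $n$ if and only if this limit is less than one.
\end{cor}

\begin{proof}
The limit is at most one. If it is less than one, apply Theorem \ref{thm:upper}(i) with $\alpha=1$. Otherwise apply Theorem \ref{thm:lower}(i).
\end{proof}

\begin{rem}
The functions $\phi_k$ in Theorem \ref{thm:lower} depend on the graph, and the data are not typical under the model; in part (ii) they lie outside the range of $\mathcal G$. We do not determine the complexity for a prescribed basis, such as the Fourier basis, with slower than geometric decay, nor for data drawn from the model. The exponents in our upper bounds have not been optimized, and we make no claim about practical running times.
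\end{rem}

\appendix

\section{Proofs}\label{app}

Write $\Psi(u)=\sum_\nu\psi_\nu u^\nu$ for the Taylor series at the origin. By (A2), for any $\rho_k>0$ with $\sum_k\sigma_k\rho_k<1$,
\begin{equation}\label{eq:taylor}
\sum_\nu|\psi_\nu|\rho^\nu\le\sum_{j\ge0}(j+1)\Big(\sum_k\sigma_k\rho_k\Big)^j<\infty .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:surr}]
By dominated convergence there is $b\in(0,\log2]$ with $\sum_k\sigma_ke^{bw_k}<1$. Let $P_0=\sum_{\nu\in\mathcal I}\psi_\nu u^\nu$. Every omitted multi-index has $\sum_kw_k\nu_k>L$, so \eqref{eq:taylor} with $\rho_k=e^{bw_k}$ gives $\sup_\X|\Psi-P_0|\le Ce^{-bL}$.

For a function $\varphi$ on $\Gamma$, define
$$
\Pi\varphi=\sum_{\nu\in\mathcal I}\Big(\frac{2^{|\nu|_0}}{|\Gamma|}\sum_{u\in\Gamma}\varphi(u)T_\nu(u)\Big)T_\nu .
$$
The set $\mathcal I$ is downward closed, so $\{T_\nu\}_{\nu\in\mathcal I}$ and $\{u^\nu\}_{\nu\in\mathcal I}$ have the same span. For $\nu\in\mathcal I$ we have $\sum_k\nu_k/\Delta_k\le\sum_kw_k\nu_k/(2L)\le1/2$, which proves the last claim of the proposition. In particular $\nu_k<\Delta_k$, and the discrete orthogonality of Chebyshev polynomials gives $\Pi P_0=P_0$. The norm of $\Pi$, for the supremum norms on $\Gamma$ and $\X$, is at most
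$$
\sum_{\nu\in\mathcal I}2^{|\nu|_0}\le e^{bL/2}\prod_{k\ge1}\Big(1+2\sum_{j\ge1}e^{-bjw_k/2}\Big)\le Ce^{bL/2}.
$$
Hence $\sup|\Pi\hat\Psi-P_0|=\sup|\Pi(\hat\Psi-P_0)|\le Ce^{-bL/2}$. The rounding of the coefficients and the added powers contribute at most $(|\mathcal I|+K)2^{-L}\le Ce^{-bL/2}$. This proves the first claim.

Since $w_L\le L$, we have $K\ge L$. Since $w_K\le L<w_{K+1}$, we have $L/2\le K^\alpha<L+1$. Finally $\Delta_k\le3L/w_k\le6L/k^\alpha$ for $k\le K$, so
$$
\prod_{k\le K}\Delta_k\le\frac{(6L)^K}{(K!)^\alpha}\le\Big(\frac{6eL}{K^\alpha}\Big)^K\le(12e)^K .
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
Call $\|\nu\|=\sum_k\nu_k/\Delta_k$ the weight of $u^\nu$. The box has $3^K$ faces, counting itself and its vertices. On a face $S$, some coordinates are free and the others are fixed at endpoints. The restriction of $Q$ to $S$ is
$$
Q|_S=P_S+\epsilon\sum_{k\text{ free}}u_k^{\Delta_k},
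$$
where $P_S$ is a polynomial in the free coordinates whose monomials have weight at most $1/2$. For a polynomial $R$, put
$$
I_j^S(R)=\frac1{j!}\int_SRQ^j ,
$$
where the integral is over the free coordinates, and means evaluation if $S$ is a vertex. For a free coordinate $k$, let $S_k^+$ and $S_k^-$ be the faces on which $u_k$ is at its upper and lower endpoint, and let $[R]^k_j=I_j^{S_k^+}(R)-I_j^{S_k^-}(R)$. Integration by parts gives
\begin{equation}\label{eq:ibp}
I_j^S(R\,\partial_kQ)=[R]_{j+1}^k-I_{j+1}^S(\partial_kR).
\end{equation}

We compute $I_j^S(u^\nu)$ for all \emph{states} $(S,j,\nu)$, meaning that $\nu$ is supported on the free coordinates of $S$ and
$$
\|\nu\|\le K+1,\qquad j+\|\nu\|\le J .
$$
States are processed in increasing lexicographic order of $(\dim S,\ j+\|\nu\|,\ \|\nu\|)$. If $j=0$ or $S$ is a vertex, the value is explicit. Otherwise there are two cases.

\emph{Case 1: $\nu_k\ge\Delta_k$ for some $k$.} Let $R=u^\nu/u_k^{\Delta_k-1}$. On $S$ we have $\epsilon\Delta_ku^\nu=R\,\partial_kQ-R\,\partial_kP_S$, so by \eqref{eq:ibp}
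\begin{equation}\label{eq:rule1}
\epsilon\Delta_k\,I_j^S(u^\nu)=[R]_{j+1}^k-I_{j+1}^S(\partial_kR)-I_j^S(R\,\partial_kP_S).
\end{equation}
In the first term the dimension falls. On $S_k^\pm$ the factor involving $u_k$ is constant, so $R$ has weight at most $\|\nu\|-1$ there. In the second term the weight is $\|\nu\|-1$, so $j+\|\nu\|$ is unchanged and $\|\nu\|$ falls. In the third term every monomial has weight at most $\|\nu\|-1/2$. Thus the right side involves only earlier states.

\emph{Case 2: $\nu_k<\Delta_k$ for all $k$.} Then $\|\nu\|<K$. With sums over the free coordinates, on $S$ we have
$$
Q=\tilde P_S+\sum_k\frac{u_k\partial_kQ}{\Delta_k},\qquad\text{where}\qquad\tilde P_S=P_S-\sum_k\frac{u_k\partial_kP_S}{\Delta_k}.
$$
The monomials of $\tilde P_S$ have weight at most $1/2$. Insert this into $jI_j^S(u^\nu)=I_{j-1}^S(u^\nu Q)$ and apply \eqref{eq:ibp} with $R=u_ku^\nu$:
\begin{equation}\label{eq:rule2}
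\Big(j+\sum_k\frac{\nu_k+1}{\Delta_k}\Big)I_j^S(u^\nu)=I_{j-1}^S(u^\nu\tilde P_S)+\sum_k\frac{[u_ku^\nu]_j^k}{\Delta_k}.
\end{equation}
The factor on the left is positive. In the first term on the right, the weights are at most $\|\nu\|+1/2\le K+1$, and $j+\|\nu\|$ falls by at least $1/2$. In the other terms the dimension falls and the weight is at most $\|\nu\|$. Again only earlier states occur.

To count the states, write $\nu_k=i_k\Delta_k+r_k$ with $0\le r_k<\Delta_k$. Then $\sum_ki_k\le K+1$, which leaves $\binom{2K+1}K\le4^K$ choices of $(i_k)$. So there are at most $12^K(J+1)\prod_k\Delta_k$ states. This is polynomial in $J$ and $\prod_k\Delta_k$, because $\prod_k\Delta_k\ge2^K$. Each rule has $\mathcal O(\prod_k\Delta_k)$ terms.

It remains to bound the lengths of the numbers. Let $q$ be the common denominator of the input, and let $\bar\Delta=1+J\max_k\Delta_k$. For any state, $u^\nu Q^j$ has degree less than $\bar\Delta$ in each variable. Integrating term by term shows that $j!\,q^{j+K\bar\Delta}(\bar\Delta!)^KI_j^S(u^\nu)$ is an integer. Also $|I_j^S(u^\nu)|\le2^K\sup_\Omega|Q|^j$. Every stored value therefore has polynomial length in lowest terms. The required integrals are $j!\,I_j^\Omega(1)$.
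\end{proof}

For the last proof we use Grothendieck's inequality in the following form \cite[Section 2]{pisier}. If $\Lambda$ is a bounded real bilinear form on $L^\infty(D)$, then for all finite families $(\varphi_i)$ and $(\varphi_i')$,
$$
\Big|\sum_i\Lambda(\varphi_i,\varphi'_i)\Big|\le2\|\Lambda\|\,\Big\|\sum_i\varphi_i^2\Big\|_\infty^{1/2}\Big\|\sum_i\varphi_i'^2\Big\|_\infty^{1/2}.
$$
Write $\|A\|_*$ for the nuclear norm of a matrix, the sum of its singular values.

\begin{lem}\label{lem:nuc}
Let $\Lambda$ be as above, let $\|\phi_k\|_\infty\le1$, and let $b_1,\dots,b_N\in\mathbb R$. The matrix $A_{ik}=b_ib_k\Lambda(\phi_i,\phi_k)$ satisfies $\|A\|_*\le2\|\Lambda\|\sum_kb_k^2$.
\end{lem}

\begin{proof}
For some orthogonal matrix $O$, we have $\|A\|_*=\sum_{i,k}O_{ik}A_{ik}=\sum_i\Lambda(\varphi_i,\varphi'_i)$, where $\varphi_i=b_i\phi_i$ and $\varphi'_i=\sum_kO_{ik}b_k\phi_k$. Pointwise, $\sum_i\varphi_i'^2=\sum_i\varphi_i^2\le\sum_ib_i^2$. Apply Grothendieck's inequality.
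\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hess}]
Let $P_0$ be the part of the Taylor series of $\Psi$ which has degree at most $J$ and involves only $u_1,\dots,u_N$. By (A2) and \eqref{eq:basic},
$$
\sup_\X|\Psi-P_0|\le\sum_{j>J}(j+1)\kappa^j+C\sum_{k>N}\sigma_k\le\frac\varepsilon{8n}
$$
for suitable $J\le C\log n$ and $K\le N\le n^C$. There are at most $(N+1)^J\le\exp(C\log^2n)$ coefficients.

We estimate $\psi_\nu=\partial^\nu\Psi(0)/\nu!$ by a forward difference quotient with step $\rho$. That quotient is an average of $\partial^\nu\Psi$ over points with $\|u\|_1\le J\rho$. By \eqref{eq:basic}, with solver tolerance $\delta$ its error is at most
$$
J\rho\,(J+2)!\,(1-\kappa)^{-J-3}+\delta(2/\rho)^J .
$$
Let $C_3$ be a constant to be chosen. Taking dyadic $\rho\approx\exp(-C\log^2n)$ and $\delta\approx\exp(-C'\log^3n)$, we obtain, at cost $\exp(\mathcal O(\log^3n))$, a rational polynomial $P$ whose coefficients differ from those of $P_0$ by at most $n^{-C_3}$ in total. For large $C_3$, this and \eqref{eq:taylor} give (i).

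Write $t\,\tau\nabla^2P(u)\tau=\sum_\nu u^\nu A_\nu$, with symmetric rational matrices $A_\nu$. For $P_0$, the $(i,k)$ entry of the corresponding matrix is
$$
t\sum_{j=2}^Jj(j-1)\sum_{k_3,\dots,k_j\le N}\Big(\prod_{l=3}^j\sigma_{k_l}u_{k_l}\Big)\,\sigma_i\tau_i\,\sigma_k\tau_k\,\Lambda_j(\phi_i,\phi_k,\phi_{k_3},\dots,\phi_{k_j}).
$$
Apply Lemma \ref{lem:nuc}, with $b_k=\sigma_k\tau_k$, to each choice of $(j,k_3,\dots,k_j)$. Passing from $P_0$ to $P$ adds at most $tJ^2n^{-C_3}\max_{k\le N}\tau_k^2$ to the sum of the nuclear norms, and this is at most $1$ for large $C_3$. By \eqref{eq:scales},
$$
\sum_\nu\|A_\nu\|_*\le1+2t\Big(\sum_k\sigma_k^2\tau_k^2\Big)\sum_{j\ge2}(j+1)j(j-1)\kappa^{j-2}\le CK .
$$
Let $A=\sum_\nu(A_\nu^2)^{1/2}$. Then $A$ is positive semi-definite and $\mathrm{tr}\,A\le CK$. Since $|u^\nu|\le1$, we have $t\,\tau\nabla^2P(u)\tau\succeq-A$ on the whole cube.

Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $A$ which exceed $1$, with orthonormal eigenvectors $e_1,\dots,e_r$. Let $U$ have rows $\sqrt{\mu_i}\,e_i^\top$. Then
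$$
r\le\mathrm{tr}\,A,\qquad A\preceq I+U^\top U,\qquad\|Ux\|_1=\sum_{i\le r}\sqrt{\mu_i}\,|e_i\cdot x|\le(\mathrm{tr}\,A)^{1/2}|x| .
$$
This gives (ii), and gives (iii) with $I$ in place of $2I$.

The spare identity matrix absorbs the rounding errors. Jacobi's method computes, in time polynomial in the size of the input and the number of bits requested, an approximation to the spectral decomposition of a nearby symmetric matrix. The map $A_\nu\mapsto(A_\nu^2)^{1/2}$ is Lipschitz in the Frobenius norm. We may therefore apply the last construction to a positive semi-definite matrix within $1/4$ of $A$ in nuclear norm, and round $U$ so that $U^\top U$ changes by at most $1/4$ in operator norm and $\|Ux\|_1$ by at most $|x|$. Properties (ii) and (iii) then hold as stated, and the cost remains $\exp(\mathcal O(\log^3n))$.
\end{proof}

\end{document}
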